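# ON THE UNDECIDABILITY OF MINIMAX STOCHASTIC LINEAR PROGRAMS WITH I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

**1.** ŽÁČKOVÁ [18] treats a linear program with random data as a game against an opponent who selects their distribution. For linear penalties and prescribed means and ranges, she converts the game into an ordinary linear program and obtains criteria for the existence of a finite solution. She remarks that the problem becomes much harder when a bound on the variance replaces the range.

We study the variance problem under an assumption that is usual in statistics but is not made in [18]: the random data are affine functions of independent variables with *one common* unknown distribution. Our main result is that no algorithm can then decide whether a finite minimax solution exists, or whether a given decision guarantees a given profit. This holds for one fixed system of constraints with two decision variables, in which only the prices and penalty rates vary (Theorems 2 and 3). It follows that in general there is no equivalent linear, semidefinite or polynomial program of any dimension. These statements concern exact answers; the guaranteed profit of a given decision can still be approximated (Theorem 1).

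We also locate the boundary. For convex piecewise polynomial penalties and one convex piecewise polynomial measure of dispersion on a bounded range, the problem is decidable exactly when that measure is piecewise linear (Theorem 4). Finally, linear inequalities between the quantities $\mathsf E|\lambda\xi+\lambda'\xi'+\beta|$, for two i.i.d. variables $\xi,\xi'$, are undecidable (Theorem 5).

Moment problems are reduced to finitely many atoms by RICHTER [14] and, for independent variables, by HOEFFDING [6]; the resulting conic programs are surveyed in [8]. Particular i.i.d. problems were solved by PLACKETT [13] and by HOEFFDING and SHRIKHANDE [7]. For recent work on i.i.d. and other structured families see [1], [2], [9]. The closest negative result known to us is that of HATAMI and NORINE [5] on graph densities, which is proved by other means.

We borrow three ideas: Plackett's extremal property of the uniform distribution, the encoding of Post's problem by stochastic matrices [12], [16], and the description of self-affine functions by matrix products [3], [4].

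**2.** Let $\xi_{ij}$, $i=1,\dots,m$, $j=0,\dots,n$, be independent random variables with a common distribution $F$, and put

$$a_{ij}=\alpha_{ij}+\sigma_{ij}\xi_{ij},\qquad b_i=\alpha_{i0}+\sigma_{i0}\xi_{i0}.$$

All data are rational. The $\sigma_{ij}$ may have either sign or vanish. For a price vector $c$, penalty rates $v_i\ge0$ and a decision $x\ge0$ define

$$H(x,F)=c'x-\sum_{i=1}^m v_i\,\mathsf E\Big(\sum_{j=1}^n a_{ij}x_j-b_i\Big)^+,\qquad \varphi(x)=\inf_{F\in\mathscr F}H(x,F).$$

A *solution* of the game is a point at which $\varphi$ attains its maximum over $x\ge0$.

Let $\mathscr F_1$ consist of the distributions with mean $0$ and variance at most $\frac13$. Let $\mathscr F_0$ consist of those with mean $0$, variance exactly $\frac13$ and support in $[-1,1]$. Unless stated otherwise, $\mathscr F$ is any fixed set with

$$\mathscr F_0\subset\mathscr F\subset\mathscr F_1 .$$

The value $\frac13$ is a choice of unit that keeps the data rational.

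**3.** Two neighbouring games have finite equivalents.

Suppose first that only the mean $0$ and the range $[-1,1]$ are prescribed. Then the distribution with masses $\frac12$ at $\pm1$ is the worst one for every $x$ (see [10]), and the game is a linear program.

Suppose next that each $\xi_{ij}$ may have its own distribution in $\mathscr F_1$. Richter's theorem, applied to one variable at a time, allows us to assume that each has at most four atoms. Hence $\varphi$ has a computable semialgebraic description, and TARSKI's algorithm [17] decides whether a solution exists.

In our game, finitely many atoms give an approximation.

**Theorem 1.** *For $\mathscr F=\mathscr F_1$ and rational $x\ge0$, the number $\varphi(x)$ can be computed to any prescribed accuracy.*

Proof. Represent $\xi$ by its quantile function on $(0,1)$, and let $\tilde\xi$ be obtained by averaging over $N\ge2$ equal cells. The distribution of $\tilde\xi$ lies in $\mathscr F_1$. Each end cell contributes at most $N^{-1/2}$ to $\mathsf E|\xi-\tilde\xi|$, by the Schwarz inequality. On the other cells $|\xi|\le N^{1/2}$ and $\xi$ is monotone, so together they contribute at most $2N^{-1/2}$.

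Restricting $F$ to $N$ equally likely atoms therefore changes $\varphi(x)$ by at most

$$4N^{-1/2}\sum_i v_i\Big(|\sigma_{i0}|+\sum_{j\ge1}|\sigma_{ij}|x_j\Big).$$

The restricted problem is semialgebraic, so its value can be computed. ∎

**4.** Let $\xi,\xi'$ be independent with distribution $F$. A *loss* is a finite sum

$$K(F)=\sum_i v_i\,\mathsf E|\lambda_i\xi+\lambda_i'\xi'+\beta_i| \tag{1}$$

with rational data and $v_i\ge0$. If the $v_i$ may have either sign, we speak of a *signed loss*.

All measures below are finite signed measures on the line with a finite first absolute moment. We identify a density with its measure. Put

$$\pi_\mu(x)=\int|x-y|\,d\mu(y),\qquad [\mu,\mu']=\int\pi_\mu\,d\mu'.$$

For $\mu$ of total mass zero let $G_\mu(t)=\mu((-\infty,t])$ and $\|\mu\|^2=\int G_\mu^2\,dt$. The formula $|x-y|=\int(1_{x\le t}-1_{y\le t})^2dt$ gives the classical identity (cf. [15])

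$$[\mu,\mu']=-2\int G_\mu G_{\mu'}\,dt \tag{2}$$

for two measures of mass zero.

An affine map $Ax=\lambda x+\beta$ with rational coefficients and $\lambda\ne0$ acts on measures by taking images, and $\|A\mu\|=|\lambda|^{1/2}\|\mu\|$. An *operator* is a finite rational linear combination of such maps; it is *positive* if its coefficients are non-negative. A bound for the norm of an operator on measures of mass zero is thus computable. For operators $R,R'$ the functional $[RF,R'F]$ is a signed loss, and it is a loss if both are positive.

We write $F^-$ for the distribution of $-\xi$ and put $SF=\frac12(F+F^-)$. A *step function* always has bounded support, rational values and finitely many rational breakpoints.

Let $Z$ have constant density $h>0$ on $[-\Lambda,\Lambda]$. Let $W$ be a positive measure with the same mass and a finite second moment. Computing $\pi_Z$ and applying (2) to $W-Z$, we get

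$$[W,W]=2h\int\Big(x^2+\Lambda^2-\big((|x|-\Lambda)^+\big)^2\Big)dW-[Z,Z]-2\|W-Z\|^2. \tag{3}$$

This is Plackett's inequality for two variables, with its remainder.

Identity (3) already shows that the worst distribution can be singular. Consider $\mathsf E|\xi_1+2\xi_2-\xi_3-2\xi_4|$ on $\mathscr F_1$. By (3) it is at most $2\sqrt5/3$, with equality exactly when $\xi_1+2\xi_2$ is uniform on $[-\sqrt5,\sqrt5]$. This condition makes $\xi$ bounded and determines all its cumulants. The unique maximizer is therefore the Cantor distribution of $\sqrt5\sum_{k\ge1}\pm4^{-k}$, with independent fair signs.

**5.** Multiplying $\xi$ by $L=100$ changes only the coefficients in (1). In Sections 5–7 we therefore let $\mathscr F_0$ and $\mathscr F_1$ refer to the interval $[-L,L]$ and the variance $L^2/3$. Let $U$ be the uniform distribution on this interval and $u=1/(2L)$ its density.

The first lemma constructs a loss that forces the opponent towards the solution of a prescribed functional equation.

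**Lemma 1.** *Let $g$ be a bounded odd measurable function vanishing outside $[-L,L]$, and let $F^*=U+ug$, which may be a signed measure. Let $T_1$ be a given positive operator of norm at most $\frac12$, and suppose that $(I-T_1)g$ is a given step function. Then one can compute a loss $K^*$ and rational numbers $\kappa^*$ and $C,C'>0$ such that*

$$K^*(F)\le\kappa^*+C\big(\mathsf E\xi^2-L^2/3\big)-\|F-F^*\|^2-\mathsf E\big((|\xi|-L)^+\big)^2 \tag{4}$$

*for every distribution $F$ with mean $0$ and finite variance, and*

$$K^*(F)\ge\kappa^*-C'\|F-F^*\|^2\qquad\text{for }F\in\mathscr F_0. \tag{5}$$

*The triples $(\lambda_i,\lambda_i',\beta_i)$ of $K^*$ depend only on the affine maps in $T_1$ and on a finite set containing the breakpoints of the step function.*

Proof. Put

$$e=SF-U,\qquad \nu=F-SF,\qquad \nu^*=ug,\qquad \chi=(I-T_1)\nu^*.$$

Choose an integer $\Lambda\ge L$ such that $[-\Lambda,\Lambda]$ contains the given breakpoints and the images of $[-L,L]$ under the maps in $T_1$. Let $Z$ have density $h$ on this interval, where the integer $h>0$ is so large that the step function $Z-\chi-(I+T_1)U$ is non-negative. This step function equals $R_1U$ for a positive operator $R_1$ whose maps take $[-L,L]$ onto the intervals of the partition of $[-\Lambda,\Lambda]$ by all possible breakpoints. Define

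$$W=F+T_1F^-+R_1SF,\qquad R=I+T_1+R_1 .$$

We have $F=U+e+\nu$, $F^-=U+e-\nu$ and $RU=Z-\chi$. Consequently

$$W-Z=(I-T_1)(\nu-\nu^*)+Re. \tag{6}$$

In particular, $W$ and $Z$ have the same mass.

Apply (3) to the pairs $(SF,U)$ and $(W,Z)$. Since $\mathsf E\xi=0$, the second moment of $W$ is an increasing affine function of $\mathsf E\xi^2$ with rational coefficients. Thus there are computable rationals $\kappa_1$ and $C_1>0$ with

$$[SF,SF]+[W,W]\le\kappa_1+C_1\big(\mathsf E\xi^2-L^2/3\big)-2\|e\|^2-2\|W-Z\|^2-2u\,\mathsf E\big((|\xi|-L)^+\big)^2,$$

and equality holds when $F$ is supported in $[-L,L]$.

Now $F-F^*=e+(\nu-\nu^*)$, and (6) gives

$$\|\nu-\nu^*\|\le2\|W-Z\|+2\|R\|\,\|e\|.$$

In the other direction, $e=S(F-F^*)$ and $\nu-\nu^*=(I-S)(F-F^*)$. Hence $\|e\|^2+\|W-Z\|^2$ lies between two computable positive multiples of $\|F-F^*\|^2$. A sufficiently large integer multiple of $[SF,SF]+[W,W]$ is the required loss. ∎

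**6.** We next construct a functional equation whose solution has an undecidable sign. The following lemma is a form of the known theorem on probabilistic automata [12], [16]. We recall its proof in order to fix the dimensions.

**Lemma 2.** *Consider seven rational row-stochastic $9\times9$ matrices $M_1,\dots,M_7$ and a rational vector $z$ with $|z_i|\le1$. The set of such data for which*

$$(M_{a_1}\cdots M_{a_k}z)_1\ge0\quad\text{for all }k\ge0\text{ and all }a_1,\dots,a_k \tag{$*$}$$

*is not recursively enumerable.*

Proof. Post's correspondence problem with seven pairs of words is undecidable [11]. Its solvable instances are recursively enumerable, so its unsolvable instances are not.

Write the words with the digits 1 and 2. For a sequence of pairs, let $X,Y$ be the two concatenations read as decimal numbers, the empty word being $0$. Let $\iota=1$ for the empty sequence and $\iota=0$ otherwise. Appending pair $a$ acts on

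$$y=\big((X-Y)^2-1+\iota,\ X^2,\ Y^2,\ X,\ Y,\ 1,\ \iota\big)$$

by a rational matrix $N_a$. The first coordinate is negative exactly when the sequence solves Post's problem.

Let $\mathbf 1$ be the column of seven ones and $J$ the $9\times9$ matrix of ones. For small rational $t>0$ the matrices

$$M_a=\tfrac19J+t\begin{pmatrix}N_a&-N_a\mathbf 1&0\\0&0&0\\-\mathbf 1'N_a&\mathbf 1'N_a\mathbf 1&0\end{pmatrix}$$

are stochastic. They send $(y,0,-\mathbf 1'y)$ to $t\,(N_ay,0,-\mathbf 1'N_ay)$. Take for $z$ a small positive multiple of the vector of this form that belongs to the empty sequence. ∎

Fix data as in Lemma 2, and put $B=1000$, $\rho=1/(2B^2)$. Define

$$(Tf)(x)=\rho\sum_{a=1}^7\sum_{i,j=1}^9(M_a)_{ij}\Big(f\big(B(x-i)-30a+j\big)+f\big(B(x+i)+30a-j\big)\Big).$$

Acting on densities, $T$ is a positive operator in the sense of Section 4, with norm at most $126\rho B^{-3/2}$. So both $T$ and $B^2T$ have norm less than $\frac12$.

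Let $\eta$ be an even Borel function with $0\le\eta\le1$, equal to $1$ for $|x|\le\frac14$ and to $0$ for $|x|\ge\frac12$. Let $\psi$ be the odd function given for $x>0$ by

$$\psi(x)=\sum_{i=1}^9\Big(z_i\,\eta\big(B(x-i)\big)+\sum_k\eta\big(B(x-i)-k\big)\Big),$$

where $k$ runs through the integers from $1$ to $218$ that are not divisible by $30$. Let $\mathscr X$ be the space of bounded odd Borel functions that vanish outside the intervals $|x-j|\le\frac14$, $j=\pm1,\dots,\pm9$.

**Lemma 3.** *The equation $p=\psi+Tp$ has a solution $p\in\mathscr X$ with $|p|\le2$. If $(*)$ holds, then $p\ge0$ on $[\frac34,\frac54]$. Otherwise $p<0$ on a subinterval of positive length.*

Proof. Write a point of $[i-\frac12,i+\frac12]$, $1\le i\le9$, as $x=i+(k+y)/B$, with $k$ an integer and $|y|\le\frac12$. At most one $a\in\{1,\dots,7\}$ satisfies $-18\le k-30a\le8$. For $f\in\mathscr X$ we have

$$(Tf)(x)=\rho\sum_j(M_a)_{ij}\,f(j+k-30a+y)$$

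if such an $a$ exists, and $(Tf)(x)=0$ otherwise. Thus $T$ maps $\mathscr X$ into itself and has norm at most $\rho$ for the supremum norm. Also $\psi\in\mathscr X$ and $|\psi|\le1$. So $p=\sum_{l\ge0}T^l\psi$ is a solution with $|p|\le2$.

Put $\mathbf p(y)=(p(1+y),\dots,p(9+y))$ for $|y|\le\frac12$. There are three cases:

- If $k=30a$ with $1\le a\le7$, then $\mathbf p((k+y)/B)=\rho M_a\mathbf p(y)$.
- If $k=0$, then $\mathbf p((k+y)/B)=\eta(y)z$.
- For every other $k$, the vector $\mathbf p((k+y)/B)$ is non-negative. Indeed, $Tp$ can be non-zero there only if $1\le k\le218$ and $|y|\le\frac14$. In that case $\psi=1$, while $|Tp|\le2\rho<1$.

Iterate the first case for as long as it applies. If it applies forever, the value of $\mathbf p$ is $0$. Otherwise the value is $\rho^lM_{a_1}\cdots M_{a_l}w$, where $w$ is a non-negative vector or a non-negative multiple of $z$. Under $(*)$ its first coordinate is non-negative.

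Conversely, each vector $\rho^lM_{a_1}\cdots M_{a_l}z$ is the value of $\mathbf p$ on a subinterval of $[-\frac14,\frac14]$ of positive length. ∎

**7.** We can now prove the main theorem.

**Theorem 2.** *There is a fixed finite list of rational triples $(\lambda_i,\lambda_i',\beta_i)$ with the following property. Let $\mathscr F_0\subset\mathscr F\subset\mathscr F_1$, and put*

$$V(v)=\sup_{F\in\mathscr F}\sum_iv_i\,\mathsf E|\lambda_i\xi+\lambda_i'\xi'+\beta_i| .$$

*Then neither of the following sets of rational pairs $(v,\kappa)$, $v\ge0$, is recursively enumerable:*

(i) *the pairs with $V(v)\ge\kappa$;*

(ii) *the pairs with $V(v)\le\kappa$.*

*In particular, both inequalities are undecidable.*

Proof. In each part we compute, from the data of Lemma 2, a loss and a number $\kappa$ for which the inequality is equivalent to $(*)$. The affine maps and possible breakpoints in the constructions do not depend on these data. Hence one list of triples serves for all instances of both parts.

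(i) Let $\eta$ be the indicator of $[-\frac14,\frac14]$, so that $\psi$ is a step function. Integrating $p=\psi+Tp$ against the powers $x^k$ gives a triangular rational system for the moments of $p$, with diagonal entries $1-126\rho B^{-k-1}\ne0$. These moments are therefore rational and computable.

Define an odd function $g$ by

$$g=\tfrac12p-1_{[3/4,\,5/4]}+\theta\,1_{[50,\,100]}\qquad(x>0),$$

with the rational number $\theta$ chosen so that $\int xg\,dx=0$. Since $|p|\le2$ and $\int_{50}^{100}x\,dx=3750$, we have $|\theta|<1$. The function $(I-T)g$ is a computable step function, so Lemma 1 applies with $T_1=T$.

The measure $F^*=U+ug$ has mass $1$, mean $0$ and second moment $L^2/3$. It is positive if and only if $|g|\le1$ almost everywhere. This is equivalent to $p\ge0$ almost everywhere on $[\frac34,\frac54]$, and hence to $(*)$.

If $(*)$ holds, then $F^*\in\mathscr F_0$, and (5) gives $\sup_{\mathscr F}K^*\ge\kappa^*$. Conversely, suppose that $\sup_{\mathscr F}K^*\ge\kappa^*$. By (4) there are distributions $F_l$ with $\|F_l-F^*\|\to0$. For every smooth $f\ge0$ of compact support, integration by parts gives

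$$\int f\,dF^*=\lim_l\int f\,dF_l\ge0 .$$

So $F^*$ is positive and $(*)$ holds.

(ii) This time $F^*$ will always be admissible, and $(*)$ will decide whether it is optimal. Define $\eta$ for $\frac14\le|x|\le\frac12$ by

$$\eta(x)=1-32\big(|x|-\tfrac14\big)^2\quad\big(|x|\le\tfrac38\big),\qquad \eta(x)=32\big(\tfrac12-|x|\big)^2\quad\big(|x|\ge\tfrac38\big).$$

Then $\psi$ is continuously differentiable, and $\psi''$ is a step function in $\mathscr X$ bounded by $64B^2$. We have $(Tf)''=B^2Tf''$ and $B^2\rho=\frac12$. Therefore $p$ has a Lipschitz derivative, and almost everywhere

$$|p''|\le128B^2,\qquad (I-B^2T)p''=\psi''.$$

Put $\varepsilon=1/(128B^2)$ and define an odd function $g$ by

$$g=\varepsilon p''-1_{[20,\,40]}+\tfrac4{25}\,1_{[50,\,100]}\qquad(x>0).$$

Then $|g|\le1$ and $\int xg\,dx=0$. Thus $F^*=U+ug$ belongs to $\mathscr F_0$, and it has no mass on $[20,40]$. Lemma 1 with $T_1=B^2T$ supplies $K^*$ and $\kappa^*$. Write $F^*=F^\circ+u\varepsilon p''$, where $F^\circ$ is a step function. Then

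$$\pi_{F^*}=\pi_{F^\circ}+2u\varepsilon p. \tag{7}$$

For a signed loss $K(F)=\iint k(x,y)\,dF\,dF$, call

$$D_K(x)=\int\big(k(x,y)+k(y,x)\big)\,dF^*(y)$$

its *derivative*. Clearly $K(F^*)=\frac12\int D_K\,dF^*$. By (2) and the Schwarz inequality there is a computable constant $C_K$ with

$$\Big|K(F)-K(F^*)-\int D_K\,d(F-F^*)\Big|\le C_K\|F-F^*\|^2. \tag{8}$$

We shall build a loss whose derivative displays the sign of $p$ in the empty interval $[20,40]$. Put

$$q(x)=p(x)+2\sum_{1\le|j|\le9,\ j\ne1}\eta(x-j).$$

This function vanishes for $|x|\ge10$. By Lemma 3, $q\ge0$ everywhere if and only if $(*)$ holds.

Start with $Q_0(F)=\mathsf E|\xi+\xi'-30|$. By (7) and the oddness of $p$, its derivative is

$$2\pi_{F^*}(30-x)=\omega(x)-4u\varepsilon\,q(x-30),$$

where

$$\omega(x)=2\pi_{F^\circ}(30-x)+8u\varepsilon\sum_{1\le|j|\le9,\ j\ne1}\eta(x-30-j).$$

The function $\omega$ is continuously differentiable and piecewise quadratic with rational data, and $\omega''=0$ on $(-10,10)$.

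We now remove the breakpoints of $\omega$. Partition $[-L,L]$ into $\Delta_0=[-10,10]$ and further rational intervals $\Delta$, inside each of which $\omega''$ and the density of $F^\circ$ are constant. Let $A_\Delta$ be the increasing affine map of $[-L,L]$ onto $\Delta$. Define the losses

$$Q_\Delta(F)=[F,A_\Delta SF]\quad(\Delta\ne\Delta_0),\qquad Q_{\Delta_0}(F)=[SF,A_{\Delta_0}SF].$$

Since $SF^*=U$, the derivative of $Q_\Delta$ is

$$\pi_{A_\Delta U}(x)+\tfrac12\Big(\pi_{F^*}(A_\Delta x)+\pi_{F^*}\big(A_\Delta(-x)\big)\Big).$$

For the symmetric interval $\Delta_0$ the same formula holds with $\pi_U$ in place of $\pi_{F^*}$. The first summand has second derivative $2|\Delta|^{-1}1_\Delta$. On $[-L,L]$ the second summand is a convex polynomial of degree at most two with rational coefficients; for $\Delta\ne\Delta_0$ this follows from (7), because $p=0$ on $\Delta$.

Let $\omega''_\Delta$ be the value of $\omega''$ on $\Delta$, and let $C_0\ge0$ be the largest of these values. Then

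$$Q=Q_0+\sum_\Delta\tfrac12|\Delta|\,(C_0-\omega''_\Delta)\,Q_\Delta$$

is a loss, and

$$D_Q(x)=\Pi(x)-4u\varepsilon\,q(x-30)\qquad(|x|\le L), \tag{9}$$

where $\Pi$ is a computable convex rational polynomial of degree at most two.

All densities involved have known bounds, so $D_Q$ is continuously differentiable on the line and its second derivative has a computable bound. Hence, for a computable $C_2$ and all real $x$,

$$D_Q(x)\le\Pi(x)-4u\varepsilon\,q(x-30)+C_2\big((|x|-L)^+\big)^2. \tag{10}$$

Moreover $\int q(x-30)\,dF^*=0$, so $Q(F^*)=\frac12\int\Pi\,dU$ is a computable rational number. Choose an integer $t\ge\max(C_Q,C_2)$ and put

$$K=Q+tK^*,\qquad \kappa=Q(F^*)+t\kappa^*.$$

Suppose that $(*)$ holds and $F\in\mathscr F_1$. Then $q\ge0$ and $\int\Pi\,d(F-F^*)\le0$. Inequalities (8), (10) and (4) give $K(F)\le\kappa$.

Suppose that $(*)$ fails, and choose $x_0\in(20,40)$ with $q(x_0-30)<0$. The distribution with masses $\frac16,\frac23,\frac16$ at $-L,0,L$ belongs to $\mathscr F_0$. Put a small mass at $x_0$ and adjust these three masses so that the resulting distribution $\bar F$ is still in $\mathscr F_0$. By (9),

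$$\gamma=\int D_Q\,d(\bar F-F^*)>0 .$$

The distributions $F_\tau=(1-\tau)F^*+\tau\bar F$ lie in $\mathscr F_0$. By (8) and (5),

$$K(F_\tau)\ge\kappa+\gamma\tau-O(\tau^2),$$

which exceeds $\kappa$ for small $\tau>0$. ∎

**8.** We return to the game and the normalization of Section 2.

**Theorem 3.** *There is a fixed random matrix $(a_{ij})$ of the form described in Section 2, with $n=2$ and $b=0$, such that for every $\mathscr F$ between $\mathscr F_0$ and $\mathscr F_1$ no algorithm decides from the rational vectors $c$ and $v\ge0$*

(i) *whether the game has a solution;*

(ii) *whether the decision $x=(1,1)$ guarantees a non-negative expected profit.*

Proof. For each triple of Theorem 2 take the two constraints

$$\pm\big((\lambda_i\xi+\beta_i)x_1+\lambda_i'\xi'x_2\big)\le0,$$

each with its own copies of $\xi,\xi'$ and with rate $v_i$. Add the constraints $\pm(x_1-x_2)\le0$ with rate $\sum_iv_i|\lambda_i'|$, and let $c=(\kappa,0)$. Since $\mathsf E|\xi'|\le1$, replacing $x_2$ by $x_1$ does not decrease $H(x,F)$. Hence

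$$\varphi(x_1,x_2)\le\varphi(x_1,x_1)=x_1\big(\kappa-V(v)\big).$$

If $V(v)\ge\kappa$, then $x=0$ is a solution. Otherwise $\varphi$ is unbounded above. Also $\varphi(1,1)\ge0$ if and only if $V(v)\le\kappa$. Both assertions now follow from Theorem 2. ∎

Thus no effective criterion for a finite solution exists here. By Theorem 2(ii), there is also no complete system of finite, mechanically checkable certificates for upper bounds on the worst loss, such as quadratic majorants provide in [18, Section 6].

If more decision variables are allowed, the comparison of $\varphi(x)$ with a given number stays undecidable when every entry is either a constant or simply a copy of $\xi$. Indeed, $\mathsf E|y|=2\mathsf Ey^+-\mathsf Ey$. Up to a factor, each form in Theorem 2 is the value of $\xi x_j+\xi'x_k+\beta$ or of $\xi x_j+\beta x_k-\xi'$ at a suitable $x\ge0$.

**Corollary.** *For $\mathscr F=\mathscr F_1$ there is a game whose objective satisfies no identity $P(x,\varphi(x))=0$, $x\ge0$, with a non-zero real polynomial $P$. Consequently the set $\{(x,y):x\ge0,\ y\le\varphi(x)\}$ is not a projection of the feasible set of any finite linear, semidefinite or polynomial program.*

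Proof. Give each triple its own pair of decision variables, and use the two constraints above with unit rates and $c=0$. When both variables of the $i$-th pair equal $v_i$, we have $\varphi=-V(v)$. So the comparison of $\varphi(x)$ with $y$, for rational $x,y$, is undecidable.

Suppose that $P$ exists. Among polynomials of bounded degree, the conditions $P(x,\varphi(x))=0$ at rational points are linear, and finitely many of them imply the rest. As $\varphi$ is continuous, we may therefore take the coefficients of $P$ in a field generated by finitely many values of $\varphi$ at rational points. These values are computable by Theorem 1. Equality in a fixed finitely generated extension of the rationals is decidable.

Given rational $x\ge0$ and $y$, find a rational $w\ge0$ such that $P(x+tw,Y)$ is not the zero polynomial in $(t,Y)$. Divide it by the highest possible power of $t$ and put $t=0$. By continuity, the resulting non-zero polynomial in $Y$ has the root $\varphi(x)$. Write it as $(Y-y)^lP_1(Y)$ with $P_1(y)\ne0$.

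Exactly one of the computable numbers $\varphi(x)-y$ and $P_1(\varphi(x))$ is non-zero. Approximating both reveals which one, and so decides the comparison. This is a contradiction.

For the last assertion, such a projection is semialgebraic [17], and a semialgebraic function satisfies a polynomial identity. ∎

**9.** The variance is only one case of a general rule. Fix a continuous convex function $d$ on $[-1,1]$ that is piecewise polynomial, with finitely many rational breakpoints and rational coefficients. Let $\mathscr F(\mu,\delta)$ be the set of distributions on $[-1,1]$ with

$$\mathsf E\xi=\mu,\qquad \mathsf E\,d(\xi)\le\delta .$$

In the definition of $H$, replace the penalties $v_iy^+$ by convex piecewise polynomial functions $r_i(y)$ with rational data that vanish for $y\le0$ and are positive for $y>0$.

**Theorem 4.** *Consider the problem of deciding whether $\varphi(x)\le y$, given such a game, rational $\mu,\delta$ with $\mathscr F=\mathscr F(\mu,\delta)$ non-empty, and rational $x\ge0$ and $y$. This problem is decidable if and only if $d$ is piecewise linear.*

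Proof. Let $d$ be piecewise linear. Independently move each $\xi_{ij}$ to the two neighbouring breakpoints, counting $\pm1$ as breakpoints, so that its conditional mean is unchanged. This preserves $\mathsf E\xi$ and $\mathsf E\,d(\xi)$. By Jensen's inequality it does not decrease any expected penalty. So $\varphi(x)$ is the minimum of a rational polynomial over a rational polytope, and [17] applies.

Otherwise choose rational $\mu$ and $\ell>0$ such that $d$ is a polynomial with $d''>0$ on $[\mu-2\ell,\mu+2\ell]\subset[-1,1]$. By convexity and boundedness of the range there is a rational $\gamma>0$ with

$$d(s')\ge d(s)+d'(s)(s'-s)+\gamma(s'-s)^2\qquad(|s-\mu|\le\ell,\ |s'|\le1).$$

Let $r(s)=d(s)-\gamma(s-\mu)^2$ for $|s-\mu|\le\ell$, and continue $r$ by its tangents at the two endpoints. Then $r$ is convex, and $r(s)+\gamma(s-\mu)^2\le d(s)$ on $[-1,1]$.

Take $F^*,K^*,\kappa^*,C$ from part (i) of the proof of Theorem 2. Let $\hat F$ be the distribution of $L(\xi-\mu)/\ell$, and put

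$$t=\frac{\gamma\ell^2}{CL^2},\qquad \delta=\int d(\mu+\ell s/L)\,F^*(ds).$$

The number $\delta$ is rational and computable, because the moments of $p$ are. If $\delta<d(\mu)$, then $F^*$ is not positive and $(*)$ is false. We may therefore assume that $\mathscr F(\mu,\delta)$ is non-empty. On this set (4) gives

$$tK^*(\hat F)+\mathsf E\,r(\xi)\le t(\kappa^*-CL^2/3)+\delta-t\|\hat F-F^*\|^2 .$$

If $(*)$ holds, then $\hat F=F^*$ is admissible and gives equality. As in Theorem 2(i), the supremum of the left side therefore reaches $t(\kappa^*-CL^2/3)+\delta$ if and only if $(*)$ holds.

On $[-1,1]$, $r(s)$ differs by an affine function from a permitted penalty evaluated at $s+1$, and the mean of $\xi$ is known. So the left side is, up to a known constant, the expected penalty of a game at $x=(1,1)$. Lemma 2 completes the proof. ∎

**10.** If coefficients of both signs are allowed, the constraints on mean and variance can be dropped. The resulting class of inequalities contains the familiar $\mathsf E|\xi+\xi'|\ge\mathsf E|\xi-\xi'|$.

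**Theorem 5.** *No algorithm decides, from finitely many rational numbers $v_i,\lambda_i,\lambda_i',\beta_i$, whether*

$$\sum_iv_i\,\mathsf E|\lambda_i\xi+\lambda_i'\xi'+\beta_i|\ge0$$

*holds for all independent, identically distributed, integrable $\xi,\xi'$.*

Proof. We use the notation of Lemma 1 and of part (ii) of the proof of Theorem 2. Let $\Gamma$ be the operator that averages the images under $x\mapsto\frac12(x\pm L)$. Then $\Gamma U=U$ and $\|\Gamma\|\le2^{-1/2}$. Write the step function $\chi$ as $R_2U$ with an operator $R_2$. By (2),

$$N(F)=\|(I-\Gamma)SF\|^2+\|(I-T_1)(F-SF)-R_2SF\|^2$$

is a signed loss. It equals

$$\|(I-\Gamma)e\|^2+\|(I-T_1)(\nu-\nu^*)-R_2e\|^2 .$$

As in Lemma 1, it lies between two computable positive multiples of $\|F-F^*\|^2$.

On $[-L,L]$ the derivatives of $[SF,SF]$ and $\mathsf E|\xi+L|$ are $2ux^2$ and $x$, up to constants. Subtract rational multiples of these two losses from $Q$ so as to cancel the non-constant terms of $\Pi$ in (9). The derivative of the result has a computable Lipschitz constant. Subtract also a sufficiently large multiple of

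$$\mathsf E|\xi+L|+\mathsf E|\xi-L|-2L=2\,\mathsf E(|\xi|-L)^+ .$$

We obtain a signed loss $\tilde Q$ and a constant $C_3$ such that

$$D_{\tilde Q}(x)\le C_3-4u\varepsilon\,q(x-30)$$

for all $x$, with equality on $[-L,L]$. The number $\tilde Q(F^*)$ is rational and computable.

Choose an integer $t$ such that $tN(F)\ge C_{\tilde Q}\|F-F^*\|^2$ for all $F$. If $(*)$ holds, then (8) shows that

$$tN(F)-\tilde Q(F)+\tilde Q(F^*)\ge0$$

for every distribution $F$ with a finite mean. If $(*)$ fails, the distributions $F_\tau$ violate this inequality for small $\tau>0$. The left side is a signed loss, so Lemma 2 applies. ∎

### Summary

The paper concerns linear programs with linear penalties whose data are affine functions of i.i.d. variables of known mean and bounded variance. For one fixed system of constraints with two decision variables, both the existence of a minimax solution and the validity of a profit guarantee are undecidable (Theorems 2 and 3). The guaranteed profit can be approximated (Theorem 1), but in general it has no exact semialgebraic description. For convex piecewise polynomial penalties and one convex piecewise polynomial dispersion constraint on a bounded range, exact comparison is decidable precisely when the dispersion function is piecewise linear (Theorem 4). Linear inequalities between the mean absolute values of affine forms in two i.i.d. variables are also undecidable (Theorem 5).
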